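# Beyond Structured Ordinary Least Squares: Minimax Exponents for Monotone Regressions with Normal Predictors in a Fixed Number of Groups

Claude

*Autonomous unpublished manuscript*

**Summary.** Structured Ordinary Least Squares (sOLS) extracts one direction per predictor group and subpopulation, and pools these directions across subpopulations. We determine how much of the regression function any such reduction must lose. We assume a bounded response, well-conditioned centered normal predictors in a fixed number of groups, and a mean that is monotone in one index per group. There are $p$ predictors and $c$ subpopulations of size $N$, with $n=cN$. At most $k$ groups are active in each subpopulation, and each group contributes at most $d$ dimensions overall. If $d\le c\le p$, $dp\le n$ and some group has at least $2d$ predictors, the minimax loss is, up to logarithmic factors,
$$\sqrt{dp/n}\;N^{-a_k}+dp/n,\qquad a_1=1/3,\quad a_k=1/(2k)\ \text{ for } k\ge2 .$$
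One estimator attains this rate without knowing the covariances or the active groups. In fixed dimensions, the worst-case loss of sOLS has exact order $n^{-1/2}$, and no method based on sample moments of bounded degree does better. The optimal exponents for $k=1,2,3,\ldots$ are instead $5/6,\,3/4,\,2/3,\ldots$

**Key words:** Isotonic regression; Minimax lower bound; Ordinary least squares; Structured data; Sufficient dimension reduction.

## 1. Introduction

*Sufficient Dimension Reduction* (SDR) for the mean looks for a small subspace $\mathcal S$ with $E(Y|X)=E(Y|P_{\mathcal S}X)$ (Cook and Li, 2002). An estimated subspace satisfies this identity only approximately, and no later modeling of the reduced predictors can recover what was discarded. The discarded variance is therefore a natural measure of the quality of a reduction.

Liu, Chiaromonte, and Li (2017) merged groupwise SDR (Li, Li, and Zhu, 2010; Guo et al., 2015) and partial SDR (Chiaromonte, Cook, and Li, 2002) into *structured Ordinary Least Squares* (sOLS). The method rests on the link-free property of OLS (Li and Duan, 1989). It is meant for regressions in which each predictor group acts through at most one direction in each subpopulation. We ask how far sOLS can be improved on such regressions when the predictors are normal, the response is bounded, the links are monotone and the number of groups is fixed.

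Two lines of work come closest. The first gives minimax rates for distances between subspaces, for one population (Lin et al., 2021) or for tasks sharing a subspace (Niu et al., 2024; Cai, Chakraborty, and Kpotufe, 2026). These rates depend on a smallest signal eigenvalue, and they do not determine the discarded variance when links can jump.

The second line estimates the whole regression function. Least squares in the monotone single-index model has squared error $n^{-2/3}$ up to logarithms (Balabdaoui, Durot, and Jankowski, 2019), which also bounds the discarded variance. With $k\ge2$ known indices on a cube, the isotonic rate is $n^{-1/k}$ (Han et al., 2019). Gamarnik and Gaudio (2020) treat several unknown indices under Lipschitz and curvature assumptions.

We show that the optimal reduction improves polynomially both on these rates and on sOLS. The leading term of its loss is a *product* of two errors: the parametric error from the pooled sample, and the isotonic error from a single subpopulation. Section 2 states the lower bound, constructs a matching estimator and compares it with sOLS. Section 3 discusses limitations, and Section 4 contains the proofs.

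## 2. Limits of Structured Dimension Reduction

### 2.1. *The Loss of a Structured Reduction*

Let $\mathbb R^p=\mathcal S_1\oplus\cdots\oplus\mathcal S_g$ be the known orthogonal decomposition into groups, with dimensions $p_1\ge\cdots\ge p_g\ge1$. For $w=1,\ldots,c$ we observe $n_w\ge2$ independent copies of $(X_w,Y_w)$, independently across subpopulations. Put $n=\sum_w n_w$ and $\pi_w=n_w/n$. We assume:

**M.1 (normality)** $X_w\sim N(0,\Sigma_w)$, with $\Sigma_w$ unknown and $I\preceq\Sigma_w\preceq\kappa I$.

**M.2 (monotonicity)** $Y_w\in[0,1]$ and $E(Y_w|X_w)=f_w(B_w^TX_w)$. Here $B_w=(\beta_{w1},\ldots,\beta_{wg})$ has unit columns $\beta_{wi}\in\mathcal S_i$, and the Borel function $f_w:\mathbb R^g\to[0,1]$ is nondecreasing in each argument.

**M.3 (sharing)** For each $i$, the vectors $\beta_{1i},\ldots,\beta_{ci}$ span at most $d$ dimensions.

Decreasing effects are absorbed in the signs of the $\beta_{wi}$. M.1 and M.2 imply the support, linearity and coverage conditions of Liu et al. (2017).

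Let $\mathcal P_k$, $1\le k\le g$, be the class of such models in which each $f_w$ depends on at most $k$ arguments. Thus $k$ bounds the inner-level dimensions of sOLS, and $d$ bounds the outer-level ones. Unless stated otherwise, $C$ denotes a positive constant that depends only on $g$ and $\kappa$ and may change between occurrences.

DEFINITION 1. *The loss of a subspace $\mathcal S$ is*
$$L(\mathcal S)=\sum_w\pi_w\,E\{E(Y_w|X_w)-E(Y_w|P_{\mathcal S}X_w)\}^2 .$$
*A structured estimator is a possibly randomized $\hat{\mathcal S}=\hat{\mathcal F}_1\oplus\cdots\oplus\hat{\mathcal F}_g$ with $\hat{\mathcal F}_i\subseteq\mathcal S_i$ and $\dim\hat{\mathcal F}_i\le d$. The minimax risk is $R_k=\inf_{\hat{\mathcal S}}\sup_{\mathcal P_k}E\,L(\hat{\mathcal S})$, with the infimum over structured estimators.*

We write
$$\eta=\min\{1,\sqrt{dp/n}\},\qquad r_1(N)=N^{-1/3},\qquad r_k(N)=N^{-1/(2k)}\quad(k\ge2).$$

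### 2.2. *A Lower Bound for All Estimators*

THEOREM 1. *Suppose that $n_w=N$ for all $w$ and $d\le\min(c,p_1/2)$. Then every estimator $\hat{\mathcal S}$ with $\dim(P_{\mathcal S_1}\hat{\mathcal S})\le p_1/2$, and in particular every structured estimator, satisfies*
$$\sup_{\mathcal P_k}E\,L(\hat{\mathcal S})\ge C^{-1}\{\eta\,r_k(N)+\eta^2\}.$$

The proof takes all $\Sigma_w=I$ and treats all directions outside the first group as known. The other groups may even be single predictors. Hence groups that need no reduction themselves still slow down the reduction of the first.

The least favorable links have jumps at random locations. Because of the jumps, the loss is linear in the angular error. Because the locations cannot be learned from $N$ observations, the jumps carry no more information about the direction than a continuous ramp would.

### 2.3. *Proposed Methodology*

The estimator tests candidate directions against one another, in the spirit of Birgé (1983). Each test learns a function on one half of the data and evaluates it on the other, as in Lundborg et al. (2024). Its validity comes from the predictor distribution, as in Candès et al. (2018). The particular test function, which pairs a reflection with a confidence band, is what yields the product rate.

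Put $\ell=\log(en)$ and $\delta=\{d(p+c)\ell/n\}^{1/2}$. Fix a finite set $\mathcal N$ of arrays $B=(\beta_{wi})$ satisfying M.3 such that every array satisfying M.3 is within $n^{-3}$, vector by vector, of a member of $\mathcal N$. The vectors of one group are an orthonormal frame times unit coefficient vectors, so the usual volume bound allows $\log|\mathcal N|\le Cn\delta^2$.

We use a band of the type studied by Dümbgen (2003), built from block averages as in Deng and Zhang (2020). Given pairs $(U_j,Y_j)$, let $N(u,t)$ count the $U_j$ in the cube $[u,u+t\mathbf 1]$, and let $\bar Y(u,t)$ be their average response. Set
$$f^+(u)=\min\Big[1,\ \inf_{t>0:\,N(u,t)\ge1}\Big\{\bar Y(u,t)+\sqrt{2\ell/N(u,t)}\Big\}\Big].\tag{1}$$
Define $f^-$ symmetrically, using the cubes $[u-t\mathbf 1,u]$, a minus sign, a supremum and truncation at $0$.

Replace each response $Y$ by a Bernoulli($Y$) draw, and split each subsample into halves of sizes $\lfloor n_w/2\rfloor$ and $\lceil n_w/2\rceil$. A test of the candidate $B'\in\mathcal N$ is indexed by an alternative $B\in\mathcal N$, a group $i$, and nonempty sets $J_1,\ldots,J_c\subseteq\{1,\ldots,g\}$.

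**Inner level** (first half of subsample $w$). Write $U=B_w^TX_w$ and $U'=B_w'^TX_w$.

- Let $T_w=\operatorname{span}(B_w,B_w')$. Compute the sample second-moment matrix of $P_{T_w}X_w$ on $T_w$ and clip its eigenvalues to $[1,\kappa]$. Let $\hat P_w$ be the centered normal law on $T_w$ with this covariance.
- Compute the band $f_w^\pm$ from the responses and the coordinates of $U$ in $J_w$.
- Let $\xi$ be the residual, under $\hat P_w$, of the linear regression of $U_i$ on $(U',U_{-i})$. Let $U^\pm$ be $U$ with its $i$th coordinate replaced by $U_i-\xi\pm|\xi|$. Define
$$\phi(w,X_w)=\operatorname{sign}(\xi)\{f_w^+(U^+)-f_w^-(U^-)\}.\tag{2}$$

**Outer level** (second halves).

- Let $Z(\phi)$ be the $\pi_w$-weighted sum of the second-half averages of $Y_w\phi(w,X_w)$, and let $\|\phi\|_{\hat P}^2=\sum_w\pi_w\int\phi(w,\cdot)^2d\hat P_w$.
- Accept $B'$ if $|Z(\phi)|\le C_0\delta(\|\phi\|_{\hat P}+\delta)$ for all of its tests. Here $C_0=C_0(g,\kappa)$ is a sufficiently large constant.
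- Return the span $\hat{\mathcal S}$ of the vectors of the first accepted array. If none is accepted, use any fixed member of $\mathcal N$.

THEOREM 2. *Assume M.1–M.3, and suppose that $f_w$ depends on at most $k_w$ arguments, $1\le k_w\le g$. Then this estimator satisfies*
$$E\,L(\hat{\mathcal S})\le C\delta\Big\{\sum_w\pi_w\,r_{k_w}(n_w)^2\,\ell^{\,k_w+1}\Big\}^{1/2}+C\delta^2 .$$

The estimator does not use the $k_w$. It needs no smoothness, no lower bound on signal strength, and no condition $n_w\ge p$. Since $L\le1$, Theorems 1 and 2 give the minimax rate.

COROLLARY 1. *If all $n_w=N$, $d\le c\le p$ and $2d\le p_1$, then for $1\le k\le g$,*
$$C^{-1}\{\eta\,r_k(N)+\eta^2\}\le R_k\le C\ell^{\,1+k/2}\{\eta\,r_k(N)+\eta^2\}.$$

Pooling enters through $\eta$, because the directions are shared. It does not improve $r_k(N)$, because the links are not.

### 2.4. *Comparison with sOLS*

With working dimension $d$, sOLS computes the OLS vector $\hat b_w$ in each subpopulation and sets $\hat b_{wi}=P_{\mathcal S_i}\hat b_w$. It takes $\hat{\mathcal F}_i$ to be the span of the $\min(d,p_i)$ leading eigenvectors of $\sum_w\pi_w\hat b_{wi}\hat b_{wi}^T$ in $\mathcal S_i$.

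Call a structured estimator a *moment estimator of degree $\nu$* if it uses the data only through the within-subpopulation sample moments of $(X,Y)$ of degree at most $\nu$.

THEOREM 3. *Fix $p,c,d,\kappa,\nu$ and the groups, with $d\le\min(c,p_1/2)$, and let $n_w=N\to\infty$. There is a constant $C$, depending on the fixed quantities, such that for large $N$:*

*(a) sOLS satisfies $\sup_{\mathcal P_g}E\,L(\hat{\mathcal S})\le Cn^{-1/2}$;*

*(b) every moment estimator of degree $\nu$, including sOLS when $\nu\ge2$, satisfies $\sup_{\mathcal P_1}E\,L(\hat{\mathcal S})\ge C^{-1}n^{-1/2}$.*

Part (b) covers reweighted, ridge, lasso and partial least squares versions of sOLS whose tuning is a function of these moments. Its proof uses only a binary response. It therefore also covers methods built on sliced inverse regression or directional regression, which are then functions of sample moments.

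**Table 1.** *Exponent $a$ in the worst-case loss $n^{-a}$ under the assumptions of Theorem 3, ignoring logarithms*

| Active groups | 1 | 2 | 3 | $k\ge2$ |
|---|---|---|---|---|
| sOLS, and the best moment estimator | 1/2 | 1/2 | 1/2 | 1/2 |
| Best structured estimator | 5/6 | 3/4 | 2/3 | $1/2+1/(2k)$ |

## 3. Discussion

In the setting of Theorem 3, the worst-case loss of sOLS can be reduced by a factor $n^{1/3}$ with one active group and $n^{1/(2k)}$ with $k\ge2$. Up to logarithms, it cannot be reduced further. The gain is largest when few groups are active. Liu et al. (2017) found this pattern in their genomic application, retaining one or two of eight groups in each subpopulation.

These are worst-case statements, and the least favorable links are discontinuous. They do not show that sOLS is inefficient for smooth links. Our estimator searches a set whose size is exponential in $d(p+c)\log n$, so it establishes attainability and is not a practical substitute for sOLS. We leave open the exact logarithmic factors, the sharp rate when $c\gg p$, and the extension to non-normal predictors.

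## 4. Supplementary Materials

### 4.1. *Proof of Theorem 1*

The first lemma is a small-ball version of the integration by parts behind the van Trees inequality (Gill and Levit, 1995).

LEMMA S1. *Let $\beta$ be uniform on the unit sphere of $\mathbb R^m$, $m\ge2$. Suppose the likelihood of the data is positive and Lipschitz in $\beta$, and let $G$ be the spherical gradient of its logarithm. Let $\hat{\mathcal F}$ be a data-dependent subspace of dimension at most $m/2$, and let $\sigma=\operatorname{dist}(\beta,\hat{\mathcal F})$. Then, for $\theta>0$,*
$$P(\sigma\le\theta)\le6\theta\,(1+E\|G\|/m).$$

*Proof.* Fix the data and any randomization. Put $a=m-\dim\hat{\mathcal F}\ge m/2$ and $\psi=(\theta^2+\sigma^2)^{1/2}$. On the sphere, $\Delta\sigma^2=2a-2m\sigma^2$ and $\|\nabla\sigma^2\|^2=4\sigma^2(1-\sigma^2)$. Hence $\|\nabla\psi\|\le1$ and
$$\Delta\psi=\frac{a-m\sigma^2}{\psi}-\frac{\sigma^2(1-\sigma^2)}{\psi^3}\ge\frac{a\theta^2}{\psi^3}-m\ge\frac{m}{6\theta}1\{\sigma\le\theta\}-m .$$
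Integration by parts against the posterior density gives $E\Delta\psi=-E\langle\nabla\psi,G\rangle\le E\|G\|$. ∎

*Step 1: a random link.* We construct $f:\mathbb R^k\to[0,1]$ from independent thresholds $z_l$, each uniform on an interval $I_l$ of length $1/K$.

If $k=1$, take $K=\lceil N^{1/3}\rceil$ and $h=1/K$. For $l=0,\ldots,K-1$, put $Q_l=I_l=[l/K,(l+1)/K)$. Let $f(u)=h\sum_l1\{u\ge z_l\}$.

If $k\ge2$, take $K=\lceil N^{1/k}\rceil$ and $h=1$. For $l\in\{0,\ldots,K-1\}^{k-1}$ with coordinate sum $|l|$, put
$$A_l=\prod_j\Big[\frac{l_j}K,\frac{l_j+1}K\Big),\qquad I_l=\Big[-\frac{|l|+1}K,-\frac{|l|}K\Big),\qquad Q_l=I_l\times A_l .$$
Let $f(u)=1\{u_1\ge z_l\}$ when $(u_2,\ldots,u_k)\in A_l$. Elsewhere, let $f=0$ if $\min_{j\ge2}u_j<0$ and $f=1$ otherwise. This function is monotone, because $l\le l'$ and $l\ne l'$ imply $z_{l'}<z_l$.

In both cases there are $K^{k-1}/h$ disjoint cubes $Q_l$ of volume $K^{-k}$, and
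$$h^2K^{-k}\le1/N.\tag{3}$$
On $Q_l$, the link is a nonrandom constant plus $h1\{u_1\ge z_l\}$. Off the cubes it is nonrandom, with derivative zero in $u_1$ almost everywhere.

*Step 2: the prior.* Take $\Sigma_w=I$ and fix the directions in groups $2,\ldots,g$. Divide the subpopulations into $d$ classes with at most $2c/d$ members each. Give each class an independent uniform unit vector in $\mathcal S_1$ as its first direction, and each subpopulation an independent copy of $f$. Let $Y$ be Bernoulli with mean $\{1+f(U)\}/3$, where $U$ consists of the first $k$ indices. Every realization lies in $\mathcal P_k$.

*Step 3: the loss.* Fix a class with direction $\beta$. Put $\hat{\mathcal F}=P_{\mathcal S_1}\hat{\mathcal S}$ and $\sigma=\operatorname{dist}(\beta,\hat{\mathcal F})$. Enlarging $\hat{\mathcal S}$ to $\hat{\mathcal F}\oplus\mathcal S_2\oplus\cdots\oplus\mathcal S_g$ cannot increase the loss. So the loss in a subpopulation of this class is at least $ED^2/18$, where
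$$D=f(U_1,U_{-1})-f(U_1^*,U_{-1}).$$
Here $f$ and $\sigma$ are held fixed, and $(U_1,U_1^*)$ is a standard normal pair with correlation $1-\sigma^2$, independent of $U_{-1}$.

The half-sum and half-difference of this pair are independent, with variances $1-\sigma^2/2$ and $\sigma^2/2$. Require the first to lie within $\sigma$ of $z$ and the second to exceed $\sigma$. This gives
$$P(U_1^*<z<U_1)\ge\sigma/C\qquad(|z|\le g).\tag{4}$$
All thresholds lie in $[-g,g]$, so $E|D|\ge\sigma/C$. Moreover, $|D|$ is either $0$ or at least $h$. Therefore, for every realization of $f$,
$$ED^2\ge\max\{hE|D|,(E|D|)^2\}\ge(h\sigma+\sigma^2)/C.\tag{5}$$

*Step 4: the information.* Let $q(y|v)$ be the Bernoulli mass function with mean $(1+v)/3$. With the link integrated out, one subpopulation has likelihood
$$\Lambda=E_f\prod_{j=1}^Nq\{Y_j|f(U_j)\}\ge3^{-N}.$$
It is Lipschitz in the first coordinates $U_{j1}$, because the thresholds have bounded densities. Let $s_j=\partial\log\Lambda/\partial U_{j1}$.

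Let $\lambda(f)$ be the likelihood of the observations other than the $j$th, and let $\bar f$ be the posterior mean of $f$ given their indices and responses. Since $q$ is affine in $v$,
$$\Lambda=q\{Y_j|\bar f(U_j)\}\,E_f\lambda(f),\qquad\text{so}\qquad|s_j|\le|\partial_1\bar f(U_j)|.$$
Almost everywhere, $\partial_1\bar f$ vanishes off the cubes and equals $hK\rho_l(u_1)$ on $Q_l$, where $\rho_l$ is the ratio of the posterior to the prior density of $z_l$.

Let $f^{l,z}$ be $f$ with $z_l$ reset to $z\in I_l$. Then
$$\rho_l(z)=\frac{E_f\lambda(f^{l,z})}{E_f\lambda(f)}=E\Big\{\frac{\lambda(f^{l,z})}{\lambda(f)}\,\Big|\,\text{other observations}\Big\}.$$
Resetting $z_l$ changes the Bernoulli mean by at most $h/3$, on a set of probability at most $K^{-k}$. The chi-squared divergence for one observation is thus at most $h^2K^{-k}/2$. Jensen's inequality and (3) give
$$E\rho_l(z)^2\le\{1+1/(2N)\}^{N-1}\le2 .$$
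Since $U_j$ is independent of the other observations,
$$Es_j^2\le2(hK)^2\,(K^{k-1}/h)\,K^{-k}=2hK.$$

The class has at most $2n/d$ observations, and the other classes are independent of it. The score for $\beta$ is
$$G=\sum_{w,j}s_{wj}(P_{\mathcal S_1}-\beta\beta^T)X_{wj},$$
summed over the class. The chain rule holds almost surely because the indices have a density. Given $\beta$, the projected vectors in this sum are independent standard normal vectors in dimension $p_1-1$, independent of all indices and responses. The cross terms therefore vanish, and $E\|G\|^2\le4p_1nhK/d$.

*Step 5: conclusion.* Since $p\le gp_1$ and $hK\ge1$, Lemma S1 gives $P(\sigma\le\theta)\le1/2$ for $\theta=\eta/(36\sqrt{ghK})$. Apply (5) in every class. The Bayes risk is then at least
$$C^{-1}\{\eta\sqrt{h/K}+\eta^2/(hK)\}.$$
For every $k$ we have $\sqrt{h/K}\ge r_k(N)/2$, which gives the term $\eta\,r_k(N)$. For $k=1$ we have $hK=1$, which gives the term $\eta^2$. This term applies to all $k$ because $\mathcal P_1\subseteq\mathcal P_k$. ∎

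### 4.2. *Proof of Theorem 2*

LEMMA S2. *Compute the band (1) from $N\le n$ independent pairs with $U\sim N(0,\Sigma)$ in $\mathbb R^k$, $k\le g$, $I\preceq\Sigma\preceq\kappa I$, $Y\in[0,1]$, and $E(Y|U)=f(U)$ nondecreasing. For every $u$, the inequalities $f^-(u)\le f(u)\le f^+(u)$ fail with probability at most $4n^{-3}$. For an independent copy of $U$,*
$$E\{f^\pm(U)-f(U)\}^2\le Cr_k(N)^2\ell^{k+1}.$$

*Proof.* We treat $f^+$; the argument for $f^-$ is symmetric. Given the design, (1) involves at most $N$ distinct averages. By Hoeffding's inequality, with probability at least $1-2n^{-3}$,
$$0\le f^+(u)-f(u)\le f(u+t\mathbf 1)-f(u)+2\sqrt{2\ell/\max\{1,N(u,t)\}}\quad\text{for all }t>0.\tag{6}$$
This proves the first claim. For the second we may assume $r_k(N)^2\ell^{k+1}\le1$.

Let $\varphi$ be the density of $U$. We may restrict $u$ to a ball of radius $C\sqrt\ell$ whose complement has probability at most $1/n$. For such $u$ and $t\le\ell^{-1/2}$, the cube $[u,u+t\mathbf 1]$ has probability at least $\varphi(u)t^k/C$. A binomial variable $V$ satisfies $E\{1/\max(1,V)\}\le2/EV$. Put
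$$\epsilon=\ell/N,\qquad M(u)=\max\Big[1,\ \sup_{t>0}\{f(u+t\mathbf 1)-f(u)\}/t\Big].$$
Then (6) gives, for every $t\le\ell^{-1/2}$,
$$\varphi(u)E\{f^+(u)-f(u)\}^2\le C\big[\min\{1,tM(u)\}^2+\epsilon t^{-k}\big]+2n^{-3}\varphi(u).\tag{7}$$
On each line parallel to $\mathbf 1$, $f$ is monotone with variation at most $1$. By the Hardy–Littlewood maximal inequality, the part of the line where $M>y\ge1$ has length at most $C/y$.

If $k=1$, take $t=(\epsilon/M^2)^{1/3}\le\ell^{-1/2}$. The bracket in (7) is at most $2(\epsilon M)^{2/3}$. Its integral over the ball is at most $C\epsilon^{2/3}\sqrt\ell$.

If $k\ge2$, put $\tau=\epsilon^{1/k}\le1/\ell$ and take $t=\max\{\tau,\sqrt{\tau/M}\}\le\ell^{-1/2}$. Since $(\tau/t)^k\le(\tau/t)^2$, the bracket is at most $2\min(1,\tau M)$. Its integral over a chord parallel to $\mathbf 1$ is at most $C\tau\{\sqrt\ell+\log(1/\tau)\}\le C\tau\ell$. Its integral over the ball is therefore at most $C\tau\ell^{(k+1)/2}$.

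Both bounds imply the claim. ∎

The next lemma is a form of the known spectral gap of the Gaussian Gibbs sampler (Amit, 1996).

LEMMA S3. *If $V$ is normal with precision matrix $\Omega$ and $\kappa^{-1}I\preceq\Omega\preceq I$, then every bounded $\psi$ satisfies $\operatorname{var}\psi(V)\le\kappa\sum_iE\operatorname{var}\{\psi(V)|V_{-i}\}$.*

*Proof.* Let $Z=\Omega^{1/2}(V-EV)$, and let $\Pi_i$ be the projection onto $\Omega^{1/2}e_i$. Conditioning on $V_{-i}$ is the same as conditioning on $(I-\Pi_i)Z$. Since $\Omega_{ii}\le1$, we have $\sum_i\Pi_i\succeq\Omega\succeq I/\kappa$.

Identify the Hermite polynomials of degree $j\ge1$ with symmetric tensors. On them the $i$th conditional expectation acts as $(I-\Pi_i)^{\otimes j}\preceq(I-\Pi_i)\otimes I^{\otimes(j-1)}$. Thus $\sum_i\{I-(I-\Pi_i)^{\otimes j}\}\succeq I/\kappa$. Sum over $j$. ∎

*Step 1: reduction to the net.* Replace the true array by a member of $\mathcal N$ within $n^{-3}$ of it, keeping the links. By Chebyshev's inequality, all indices of an observation move by at most $n^{-2}$, except with probability $Cn^{-2}$. Also,
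$$E\{f_w(U+n^{-2}\mathbf 1)-f_w(U-n^{-2}\mathbf 1)\}\le Cn^{-2},$$
by the total variation bound for shifted normal laws. So each regression function changes by at most $Cn^{-2}$ in $L^1$.

It follows that every $L(\mathcal S)$ changes by at most $Cn^{-2}$. Since the responses have been made binary, the law of the data changes by at most $C/n$ in total variation. As $1/n\le\delta^2$, we may assume that the true array belongs to $\mathcal N$.

*Step 2: uniform deviations.* For a pair $(B,B')$, let $P$ be the law of $(W,P_{T_W}X_W)$, where $W=w$ with probability $\pi_w$. Let $\hat P$ be the analogous law built from the $\hat P_w$. Let $H$ be the $L^2$ distance between their square-root densities. Then $H^2=\sum_w\pi_wH_w^2$, where $H_w$ is the same distance within subpopulation $w$.

We have $\dim T_w\le2g$, and clipping does not increase the Frobenius error of a covariance estimate. So $H_w$ is at most the smaller of $\sqrt2$ and $C$ times that error. Bernstein's inequality gives $E\exp(n_wH_w^2/C)\le2$. By independence and a union bound, with probability at least $1-1/n$ we have $H\le C\delta$ for all pairs. On this event, the triangle and Cauchy–Schwarz inequalities give, for $|\psi|\le1$,
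$$\big|\|\psi\|_P-\|\psi\|_{\hat P}\big|\le C\delta,\qquad|P\psi-\hat P\psi|\le C\delta(\|\psi\|_{\hat P}+\delta).\tag{8}$$

Write $\mu(w,x)=E(Y_w|X_w=x)$. There are at most $g2^{gc}|\mathcal N|^2\le\exp(Cn\delta^2)$ tests. Given the first halves, $Z(\phi)$ is a sum of independent terms bounded by $2/n$, with variance at most $2\|\phi\|_P^2/n$. If $B$ or $B'$ is the true array, then $\mu\phi$ is a function of $(w,P_{T_w}x)$. Bernstein's inequality and (8) show that, on an event $\mathcal E$ of probability at least $1-2/n$, all such tests satisfy
$$|Z(\phi)-\hat P(\mu\phi)|\le C_0\delta(\|\phi\|_{\hat P}+\delta).\tag{9}$$
This determines $C_0$. We take $\mathcal E$ to include the event on which (8) holds, and work on $\mathcal E$.

*Step 3: the tests.* Under $\hat P$, condition on $(W,U',U_{-i},|\xi|)$. This determines $U^+$ and $U^-$. Unless $\xi=0$, its sign is uniform, and $U$ equals $U^+$ or $U^-$ accordingly.

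If $B'$ is the true array, the conditioning also determines $\mu$. Hence $\hat P(\mu\phi)=0$ for every test, whether or not its band is valid. By (9), the true array is accepted.

Now let $B'$ be any accepted array. Take $B$ to be the true array, and let $J_w$ be a set of $k_w$ groups containing the active ones. We suppress the subscript $w$ on links and bands. Let $\Gamma$ be the set of $(w,u)$ at which the band fails to contain $f(u)$, and put
$$\omega=\|f^+-f\|_P+\|f^--f\|_P,\qquad\gamma=P\{(W,U)\in\Gamma\}.$$
These two quantities do not depend on $B'$.

For the test in group $i$, monotonicity gives $D_i=f(U^+)-f(U^-)\in[0,1]$. The conditioning above shows that
$$2\hat P(\mu\phi)=\hat P\big[D_i\{f^+(U^+)-f^-(U^-)\}\big],$$
and that $\hat P\psi(W,U^\pm)\le2\hat P\psi(W,U)$ for $\psi\ge0$. The factor in braces is at least $D_i-1_\Gamma(W,U^+)-1_\Gamma(W,U^-)$. Using (8), we obtain
$$2\hat P(\mu\phi)\ge\|D_i\|_{\hat P}^2-C(\gamma+\delta^2),\qquad\|\phi\|_{\hat P}\le\|D_i\|_{\hat P}+C(\omega+\delta).$$
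Acceptance and (9) give $\hat P(\mu\phi)\le2C_0\delta(\|\phi\|_{\hat P}+\delta)$. Solving the resulting quadratic inequality yields
$$\|D_i\|_{\hat P}^2\le C(\delta\omega+\delta^2+\gamma).\tag{10}$$

*Step 4: combining the groups.* The midpoint $U^0=(U^++U^-)/2$ is a function of $(W,U',U_{-i})$. By monotonicity, $|f(U)-f(U^0)|\le D_i$. Therefore, with conditional variances taken under $\hat P$,
$$\hat P\operatorname{var}(\mu|W,U',U_{-i})\le\|D_i\|_{\hat P}^2.$$

Complete $U'$ to orthonormal coordinates $(U',V)$ on $T_w$, with one coordinate $V_i$ for each group in which $\beta_{wi}\ne\pm\beta'_{wi}$. Then $(U',U_{-i})$ and $(U',V_{-i})$ determine each other. Given $U'$, the precision matrix of $V$ is a principal submatrix of the precision matrix of $\hat P_w$, so Lemma S3 applies. With $\tilde\mu=E_{\hat P}(\mu|W,U')$, it gives
$$\|\mu-\tilde\mu\|_{\hat P}^2\le\kappa\sum_i\|D_i\|_{\hat P}^2.$$

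For the returned array, $U'$ is a function of $(W,P_{\hat{\mathcal S}}X_W)$. By (8) and (10),
$$L(\hat{\mathcal S})\le\|\mu-\tilde\mu\|_P^2\le C(\delta\omega+\delta^2+\gamma)\quad\text{on }\mathcal E.$$
Lemma S2 gives $E\gamma\le4n^{-3}$ and $E\omega^2\le C\sum_w\pi_wr_{k_w}(n_w)^2\ell^{k_w+1}$. Off $\mathcal E$ we use $L\le1$. Taking expectations completes the proof. ∎

### 4.3. *Proof of Theorem 3*

Constants here may depend on all the fixed quantities.

*(a)* Fix a subpopulation, with regression function $\mu(x)=f(B^Tx)$ and population OLS vector $b$. Suppose first that $f$ is smooth with bounded derivatives. Stein's identity gives $P_{\mathcal S_i}b=E\{\partial_if(U)\}\beta_i$.

A variable in $[0,1]$ has variance at most its mean absolute deviation. For standard normal $Z$, the inequality of Pisier (1986) states that $E|\psi(Z)-E\psi(Z)|\le\sqrt{\pi/2}\,E\|\nabla\psi(Z)\|$. Apply it conditionally on $P_{\mathcal S}X$, where $\mathcal S=\oplus_i\mathcal F_i$. The conditional standard deviation of $\beta_i^TX$ is at most $\sqrt\kappa\operatorname{dist}(\beta_i,\mathcal F_i)$. Since $\partial_if\ge0$,
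$$E\operatorname{var}(\mu|P_{\mathcal S}X)\le C\sum_iE\{\partial_if(U)\}\operatorname{dist}(\beta_i,\mathcal F_i)=C\sum_i\operatorname{dist}(P_{\mathcal S_i}b,\mathcal F_i).\tag{11}$$
Mollification preserves monotonicity. So the outer inequality in (11), and the fact that $P_{\mathcal S_i}b\in\operatorname{span}(\beta_i)$, extend to all links in M.2.

Let $M_i$ and $\hat M_i$ have columns $P_{\mathcal S_i}b_w$ and $\hat b_{wi}$. Since $M_i$ has rank at most $d$, Weyl's inequality gives
$$\|(I-P_{\hat{\mathcal F}_i})M_i\|_{\rm op}\le2\|\hat M_i-M_i\|_{\rm op}.$$
Finally, $\hat b_w-b_w$ is the inverse sample second-moment matrix times an average of the centered vectors $X_{wj}(Y_{wj}-b_w^TX_{wj})$. Cauchy–Schwarz and the inverse Wishart second moments give $E\|\hat b_w-b_w\|\le CN^{-1/2}$, uniformly over $\mathcal P_g$. Now apply (11).

*(b)* Take $\Sigma_w=I$, $Y_w=1\{\beta_{w1}^TX_w\ge0\}$ and orthonormal vectors $e_1,\ldots,e_{d+1}\in\mathcal S_1$. In the first model, the $\beta_{w1}$ take the values $e_1,\ldots,e_d$, each at least once. In the second, $e_1$ is replaced by $e_1'=e_1\cos\theta+e_{d+1}\sin\theta$, where $\theta=\varepsilon N^{-1/2}$.

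The Gram matrix of $e_1,\ldots,e_d,e_1'$ has smallest eigenvalue $1-\cos\theta$. So one of these vectors is at distance at least $\theta/C$ from any given subspace of dimension at most $d$. By (4), the losses of any structured subspace under the two models sum to at least $\theta/C$.

Let $\Phi(x)$ list the nonconstant monomials of degree at most $\nu$. The sample moments are determined by the counts and the sums of $\Phi(X)$ within the cells $\{W=w,Y=y\}$. The counts have the same law under both models. Given the counts, each sum has independent terms, with $X$ normal restricted to a half-space.

The partial derivatives of $\Phi$ over any open set span its target space, since a nonconstant polynomial cannot have zero gradient there. Hence $\Phi(X)$ has nonsingular covariance, and a sum of sufficiently many copies has an absolutely continuous component. Under these conditions the central limit theorem holds in total variation (Prokhorov's theorem; see Bally and Caramellino, 2016).

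Passing to the second model multiplies each affected sum by an invertible matrix $I+O(\theta)$. The approximating normal laws therefore differ by $O(\sqrt N\theta)$ in total variation. So the two laws of the sample moments are within $C\varepsilon+o(1)$ of each other, which is at most $1/2$ for a small fixed $\varepsilon$. The two risks then sum to at least $\theta/(2C)$. ∎

## References

Amit, Y. (1996). Convergence properties of the Gibbs sampler for perturbations of Gaussians. *The Annals of Statistics* **24**, 122–140.

Balabdaoui, F., Durot, C., and Jankowski, H. (2019). Least squares estimation in the monotone single index model. *Bernoulli* **25**, 3276–3310.

Bally, V. and Caramellino, L. (2016). Asymptotic development for the CLT in total variation distance. *Bernoulli* **22**, 2442–2485.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **65**, 181–237.

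Cai, T., Chakraborty, A., and Kpotufe, S. (2026). The geometry of multitask learning: Sharp rates for shared subspace estimation. arXiv:2610.40713.

Candès, E., Fan, Y., Janson, L., and Lv, J. (2018). Panning for gold: "Model-X" knockoffs for high dimensional controlled variable selection. *Journal of the Royal Statistical Society, Series B* **80**, 551–577.

Chiaromonte, F., Cook, R. D., and Li, B. (2002). Sufficient dimension reduction in regressions with categorical predictors. *The Annals of Statistics* **30**, 475–497.

Cook, R. D. and Li, B. (2002). Dimension reduction for conditional mean in regression. *The Annals of Statistics* **30**, 455–474.

Deng, H. and Zhang, C.-H. (2020). Isotonic regression in multi-dimensional spaces and graphs. *The Annals of Statistics* **48**, 3672–3698.

Dümbgen, L. (2003). Optimal confidence bands for shape-restricted curves. *Bernoulli* **9**, 423–449.

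Gamarnik, D. and Gaudio, J. (2020). Estimation of monotone multi-index models. arXiv:2006.02806.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

Guo, Z., Li, L., Lu, W., and Li, B. (2015). Groupwise dimension reduction via envelope method. *Journal of the American Statistical Association* **110**, 1515–1527.

Han, Q., Wang, T., Chatterjee, S., and Samworth, R. J. (2019). Isotonic regression in general dimensions. *The Annals of Statistics* **47**, 2440–2471.

Li, K. C. and Duan, N. (1989). Regression analysis under link violation. *The Annals of Statistics* **17**, 1009–1052.

Li, L., Li, B., and Zhu, L.-X. (2010). Groupwise dimension reduction. *Journal of the American Statistical Association* **105**, 1188–1201.

Lin, Q., Li, X., Huang, D., and Liu, J. S. (2021). On the optimality of sliced inverse regression in high dimensions. *The Annals of Statistics* **49**, 1–20.

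Liu, Y., Chiaromonte, F., and Li, B. (2017). Structured ordinary least squares: A sufficient dimension reduction approach for regressions with partitioned predictors and heterogeneous units. *Biometrics* **73**, 529–539.

Lundborg, A. R., Kim, I., Shah, R. D., and Samworth, R. J. (2024). The projected covariance measure for assumption-lean variable significance testing. *The Annals of Statistics* **52**, 2851–2878.

Niu, X., Su, L., Xu, J., and Yang, P. (2024). Learning with shared representations: Statistical rates and efficient algorithms. arXiv:2409.04919.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics **1206**, 167–241. Berlin: Springer.
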